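\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Angle-Based Convergence Bounds for Saddle-Point Systems and Separable Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a method for convex programs with constraints $Bx=g$ that uses only products with $B$ and $B^T$ and exact proximal maps. Assume that $B$ has full row rank and that a primal-dual solution exists. For every separable convex objective, linear programs included, the residual falls to $\eps\|B\|$ times the initial distance to a solution in $O(\|B\|\chi(B)\log(1/\eps))$ rounds, each acting on $O(\log(1/\eps))$ vectors. Here $\chi(B)$ is the Stewart--Todd constant, so the rate does not depend on the objective or on $g$. For a nonsingular saddle-point system with a semidefinite leading block $A$ of any rank, the factor $\|B\|\chi(B)$ can be replaced by $\cond(B)/\sin\theta$, where $\theta$ is the smallest principal angle between $A\ker(B)$ and $\range(B^T)$. Among linear-span methods at high accuracy, the number of rounds is worst-case optimal, and the number of proximal evaluations is optimal up to the logarithm of this factor.
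\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $A\in\R^{n\times n}$ be symmetric positive semidefinite, let $B\in\R^{m\times n}$ have rank $m<n$, and suppose that the matrix $\sK$ in
\begin{equation}
\label{eq:system}
\sK\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},
\qquad
\sK=\begin{bmatrix}A&B^T\\B&0\end{bmatrix},
\end{equation}
is nonsingular. This system is the optimality condition of
\begin{equation}
\label{eq:minmax}
\min_x\max_y\ \varphi(x)+y^TBx-\psi(y)
\end{equation}
for $\varphi(x)=\frac12x^TAx-f^Tx$ and $\psi(y)=g^Ty$. We study \eqref{eq:minmax} for general closed proper convex functions $\varphi$ and $\psi$, and we always assume that it has a saddle point. With $\psi(y)=g^Ty$ it amounts to minimizing $\varphi$ subject to $Bx=g$, which includes linear programming. We seek convergence rates that do not involve the curvature of $\varphi$.

\paragraph{Contribution of this paper}
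Bradley and Greif \cite{bg22} showed that when $\rank(A)=n-m$, the angle between $\range(A)$ and $\range(B^T)$ keeps the positive eigenvalues of $\sK$ away from zero. They left open which subspace of $\range(A)$ should be used at higher rank, and what their framework implies for iterative solvers. We show that the subspace $A\ker(B)$ governs the cost of solving \eqref{eq:system}, and that the same mechanism applies to nonsmooth problems.

Our method runs many augmentation parameters side by side. Primal variables are passed toward stronger augmentation, and multipliers toward weaker augmentation. A \emph{round of width $w$} applies $B$, $B^T$ and the proximal maps of $\varphi$ and $\psi$ once each to a block of $w$ vectors. For \eqref{eq:system} the proximal map of $\varphi$ is a solve with $A+\tau I$, and for a linear program it is a componentwise truncation.

The method takes as input a \emph{coupling bound} $\Lambda$ (Definition~\ref{def:coupling}). Starting at distance $\varrho$ from a saddle point, it reaches a residual of norm at most $\eps\varrho/\Lambda$ in
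\[
O\bigl((1+\Lambda\|B\|)\log(1/\eps)\bigr)\ \text{ rounds of width }\ O(\log(1/\eps))
\]
(Theorem~\ref{thm:main}). No smoothness, strong convexity or error bound is assumed. Three further results identify $\Lambda$ and show that this bound is sharp.
\begin{itemize}
\item For \eqref{eq:system} one may take $\Lambda\|B\|=\cond(B)/\sin\theta$, where $\theta$ is the smallest principal angle between $A\ker(B)$ and $\range(B^T)$ (Theorem~\ref{thm:linear}).
\item For every separable $\varphi$ and affine $\psi$ one may take $\Lambda=\chi(B)$, the largest norm of the inverse of a nonsingular $m\times m$ submatrix of $B$ (Theorem~\ref{thm:separable}). In particular, $O(\|B\|\chi(B)\log^2(1/\eps))$ matrix-vector products suffice for every solvable standard-form linear program with constraint matrix $B$.
\item Let $\Lambda\ge8$ and $\eps\le\Lambda^{-8}$. In the worst case, linear-span methods need $\Omega(\Lambda\log(1/\eps))$ rounds of any width, and $\Omega(\Lambda\log^2(1/\eps)/\log\Lambda)$ shifted solves or products with $A$. This holds already for diagonal $A$, $BB^T=I$ and $\chi(B)\le\Lambda$ (Theorem~\ref{thm:lower}).
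\end{itemize}

For smooth strongly convex objectives with condition number $\kappa$, Salim et al.\ \cite{sckr} showed that $\sqrt\kappa\,\cond(B)\log(1/\eps)$ is the optimal order of the number of products with $B$. Kovalev and Borodich \cite{kb24} extended this to other smooth bilinear problems. For positive definite $A$ our factor $1/\sin\theta$ is at most $\sqrt\kappa$, and it can stay bounded as $\kappa\to\infty$.

For linear programs, restarted primal-dual methods converge linearly \cite{ahll}, but their rate depends on the costs and the right-hand side, even when $B$ is totally unimodular \cite{hinder}. The closest result that we know of is by Cole, Hertrich, Tao and V\'egh \cite{chtv}. Their first-order method has an iteration bound that is polynomial in $m$, $n$, $\|B\|$ and the circuit imbalance of $[B\ \,I]$, and polylogarithmic in the other data. Since $\chi(B)$ is at most $m$ times that imbalance, our bound is linear in each of $m$, $\|B\|$ and the imbalance. It has no explicit dependence on $n$, and it covers nonlinear objectives. Other bounds governed by the constraint matrix use stronger steps, namely least-squares solves \cite{vy96} or calls to a linear programming solver \cite{hs90}.

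Geometric families of shifts go back to Peaceman and Rachford \cite{pr55}. Renegar and Grimmer \cite{rg22} run parallel copies of a first-order method that hand iterates along in one direction. To our knowledge, the exchange in opposite directions and its analysis are new.

\paragraph{Notation}
Unmarked norms are Euclidean or spectral, and $\|v\|_D^2=v^TDv$. The extreme singular values of $B$ are $\sigma_{\max}$ and $\sigma_{\min}$, and $\cond(B)$ is their ratio. We write $z=(x,y)$ and
\[
\sM(z)=\bigl(\partial\varphi(x)+B^Ty\bigr)\times\bigl(\partial\psi(y)-Bx\bigr).
\]
The operator $\sM$ is maximal monotone, and its zeros are the saddle points of \eqref{eq:minmax}. A \emph{certified point} is a pair $(z,r)$ with $r=(p,q)\in\sM(z)$, and $r$ is its \emph{residual}. For \eqref{eq:system} this means $p=Ax+B^Ty-f$ and $q=g-Bx$. Arithmetic and proximal maps are exact, $0<\eps\le\frac12$, and the constants in $O(\cdot)$ are absolute.

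\paragraph{Outline}
Section~\ref{sec:general} presents the method and its residual bound. Section~\ref{sec:angles} expresses the coupling bound through principal angles. Section~\ref{sec:sharp} contains the lower bounds, and Section~\ref{sec:conclusions} lists some remaining questions.

\section{Residual bounds using simultaneous augmentation}
\label{sec:general}

Our starting point is the following estimate \cite[Theorem 6]{bg22}, which is obtained from the augmented block $A+\gamma B^TB$ for one well-chosen $\gamma$.

\begin{lemma}
\label{lem:bg}
Let $\rank(A)=n-m$. Denote by $\mu_{\min}^+$ the smallest positive eigenvalue of $A$, and by $\theta_{\min}$ the smallest principal angle between $\range(A)$ and $\range(B^T)$. Then no positive eigenvalue of $\sK$ is below
\[
\min\left\{\mu_{\min}^+(1-\cos\theta_{\min}),\ \sigma_{\min}\sqrt{1-\cos\theta_{\min}}\right\}.
\]
\end{lemma}

To see what changes at higher rank, partition the inverse as
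\begin{equation}
\label{eq:inverse}
\sK^{-1}=\begin{bmatrix}V&E\\E^T&-S\end{bmatrix},
\end{equation}
and take $A=\diag(a_1,a_2)$ and $B=[\,b_1\ \ b_2\,]$, with all four numbers positive and $b_1^2+b_2^2=1$. Setting $h=a_1b_2^2+a_2b_1^2$, we find
\[
\|V\|=\frac1h,\qquad S=\frac{a_1a_2}{h},\qquad
E=\frac1h\begin{bmatrix}a_2b_1\\a_1b_2\end{bmatrix}.
\]
Now form the direct sum of two copies, with $A$ multiplied by $t$ in one and by $1/t$ in the other. Both $\|V\|$ and $\|S\|$ grow like $t$, and rescaling $x$ against $y$ only trades one for the other. The block $E$ does not change. We will use this block alone, through a property that also makes sense for nonlinear problems.

\begin{definition}
\label{def:coupling}
A number $\Lambda>0$ is a \emph{coupling bound} for \eqref{eq:minmax} if the differences between any two certified points satisfy
\begin{equation}
\label{eq:coupling}
\langle\Delta x,\Delta p\rangle\ge-\Lambda\|\Delta p\|\,\|\Delta q\|,
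\qquad
\langle\Delta y,\Delta q\rangle\ge-\Lambda\|\Delta p\|\,\|\Delta q\|.
\end{equation}
\end{definition}

Monotonicity says that the two left-hand sides have a nonnegative sum, whereas \eqref{eq:coupling} bounds each separately. For \eqref{eq:system}, the least coupling bound turns out to be $\|E\|$.

Fix a coupling bound $\Lambda$. For each integer $j$, called a \emph{level}, put
\[
\omega=\frac1{6\Lambda},\qquad \alpha_j=4^j\omega,\qquad\beta_j=4^{-j}\omega,\qquad D_j=\diag(\alpha_jI,\beta_jI),
\]
and measure residuals at that level by
\[
\|r\|_j^2=\frac{\|p\|^2}{\alpha_j}+\frac{\|q\|^2}{\beta_j}.
\]
A \emph{step at level $j$ with center $\bar z=(\bar x,\bar y)$} is a certified point $(z,r)$ such that
\begin{equation}
\label{eq:step}
r=D_j(\bar z-z)+\xi,\qquad\|\xi\|_j\le\tfrac16\|r\|_j.
\end{equation}
This is an iteration of the proximal method of multipliers \cite{rock}, with a relative error test of the kind used in \cite{ss99}. For \eqref{eq:system}, a step with $\xi=0$ is a solve with $A+\beta_j^{-1}B^TB+\alpha_jI$, so each level has its own augmentation parameter.

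The product $\alpha_j\beta_j$ does not depend on $j$, and as a result all levels cost the same. We compute steps by the primal-dual iteration of \cite{cp11} with Halpern averaging, a combination also used in \cite{ly24}. We need the following result of Lieder \cite{lieder}.

\begin{lemma}
\label{lem:halpern}
Let $F$ be a nonexpansive map on a Hilbert space with a fixed point $u^*$, and let $u_{i+1}=\frac1{i+2}u_0+\frac{i+1}{i+2}F(u_i)$. Then $\|u_i-F(u_i)\|\le2\|u_0-u^*\|/(i+1)$.
\end{lemma}

\begin{lemma}
\label{lem:step}
At any level and for any center, a step can be computed in $N=\lfloor84\Lambda\sigma_{\max}\rfloor+1$ rounds of width one.
\end{lemma}

\begin{proof}
We drop the index on $\alpha$, $\beta$ and $D$. Let $k=N/14$ and
\[
P=kD-\begin{bmatrix}0&B^T\\B&0\end{bmatrix}.
\]
Since $\sigma_{\max}/\sqrt{\alpha\beta}=6\Lambda\sigma_{\max}<k$, we have $0\prec P\preceq2kD$. For $u=(u_x,u_y)$, define $z=T(u)$ by
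\begin{equation}
\label{eq:T}
P(u-z)\in\sM(z)+D(z-\bar z).
\end{equation}
Written by blocks, this is
\begin{align*}
\alpha(ku_x+\bar x)-B^Tu_y&\in\partial\varphi(x)+(k+1)\alpha x,\\
\beta(ku_y+\bar y)+B(2x-u_x)&\in\partial\psi(y)+(k+1)\beta y,
\end{align*}
so one evaluation of $T$ takes one round. The right-hand side of \eqref{eq:T} is maximal monotone and strongly monotone. It therefore has a zero $z^\sharp$, and $F=2T-I$ is nonexpansive in the $P$-norm and fixes $z^\sharp$.

Run the iteration of Lemma~\ref{lem:halpern} from $u_0=\bar z$, and set
\[
z=T(u_{N-1}),\qquad \xi=P(u_{N-1}-z),\qquad r=D(\bar z-z)+\xi.
\]
By \eqref{eq:T}, $r\in\sM(z)$. Let $r^\sharp=D(\bar z-z^\sharp)\in\sM(z^\sharp)$. Lemma~\ref{lem:halpern} gives
\[
\|\xi\|_j\le\sqrt{2k}\,\|u_{N-1}-z\|_P\le\frac{\sqrt{2k}}N\|\bar z-z^\sharp\|_P\le\frac{2k}N\|r^\sharp\|_j=\frac17\|r^\sharp\|_j.
\]
Moreover, $\xi=(r-r^\sharp)+D(z-z^\sharp)$ and $\langle r-r^\sharp,z-z^\sharp\rangle\ge0$, so $\|r-r^\sharp\|_j\le\|\xi\|_j$. Hence $7\|\xi\|_j\le\|r\|_j+\|\xi\|_j$, which is \eqref{eq:step}.
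\end{proof}

The next lemma is the only place in this section where \eqref{eq:coupling} is needed. It shows that a step can inherit a small $p$ from one point and a small $q$ from another, however far apart the two points are.

\begin{lemma}
\label{lem:exchange}
Let $(z',r')$ and $(z'',r'')$ be certified points, and let $(z,r)$ be a step at level $j$ with center $(\bar x,\bar y)$. Then $\frac79\|r\|_j^2\le X+Y$, where
\begin{align*}
X&=\frac{\|p'\|^2}{\alpha_j}+2\left(\frac{\|q'\|}{6\sqrt{\beta_j}}+\sqrt{\alpha_j}\,\|\bar x-x'\|\right)^2,\\
Y&=\frac{\|q''\|^2}{\beta_j}+2\left(\frac{\|p''\|}{6\sqrt{\alpha_j}}+\sqrt{\beta_j}\,\|\bar y-y''\|\right)^2.
\end{align*}
\end{lemma}

\begin{proof}
We again drop the index on $\alpha$ and $\beta$, and write $\xi=(\xi_x,\xi_y)$. By \eqref{eq:step},
\[
\alpha(x-x')=\alpha(\bar x-x')+\xi_x-p.
\]
Take the inner product with $p-p'$ and apply the first inequality of \eqref{eq:coupling} to $(z,r)$ and $(z',r')$. This yields
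\[
\langle p,p-p'\rangle\le\eta\|p-p'\|,\qquad
\eta=\alpha\Lambda\|q-q'\|+\|\xi_x\|+\alpha\|\bar x-x'\|.
\]
Consequently
\[
\|p\|^2-\|p'\|^2=2\langle p,p-p'\rangle-\|p-p'\|^2\le\eta^2.
\]
Because $\sqrt\alpha\,\Lambda=1/(6\sqrt\beta)$, we have
\[
\frac\eta{\sqrt\alpha}\le\frac{\|q\|}{6\sqrt\beta}+\frac{\|\xi_x\|}{\sqrt\alpha}
+\left(\frac{\|q'\|}{6\sqrt\beta}+\sqrt\alpha\,\|\bar x-x'\|\right).
\]
The inequality $(a+b+c)^2\le4a^2+4b^2+2c^2$ now gives
\[
\frac{\|p\|^2}\alpha\le\frac{\|q\|^2}{9\beta}+\frac{4\|\xi_x\|^2}\alpha+X.
\]
The same argument, with the second inequality of \eqref{eq:coupling} and the point $(z'',r'')$, gives
\[
\frac{\|q\|^2}\beta\le\frac{\|p\|^2}{9\alpha}+\frac{4\|\xi_y\|^2}\beta+Y.
\]
Adding the two and using $4\|\xi\|_j^2\le\frac19\|r\|_j^2$ completes the proof.
\end{proof}

The quantity $\|p\|^2/\alpha_j$ shrinks by a factor of four when $j$ increases by one, and $\|q\|^2/\beta_j$ does so when $j$ decreases by one. This suggests sending $x$ up through the levels and $y$ down.

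\paragraph{Algorithm 1.}
The inputs are $z^0=(x^0,y^0)$, the number $\Lambda$ and an integer $J\ge1$.
\begin{enumerate}
\item Compute a step at level $0$ with center $z^0$, and copy it to $(z_j,r_j)$ for $j=-J,\dots,J$. Fix the boundary values $x_{-J-1}=x^0$ and $y_{J+1}=y^0$.
\item Perform the following \emph{update} $8J$ times. For all $j=-J,\dots,J$ simultaneously, replace $(z_j,r_j)$ by a step at level $j$ with center $(x_{j-1},y_{j+1})$.
\item Return the certified point $(z,r)$ held at level $0$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
Let \eqref{eq:minmax} have a saddle point $z^*$ and a coupling bound $\Lambda$, and let $\varrho=\|z^0-z^*\|$. Algorithm~1 takes $(8J+1)(\lfloor84\Lambda\sigma_{\max}\rfloor+1)$ rounds of width at most $2J+1$. Its output satisfies
\[
r\in\sM(z),\qquad\|r\|\le2^{-J}\frac{\varrho}{\Lambda},\qquad\|z-z^*\|\le10\varrho.
\]
\end{theorem}

\begin{proof}
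The count follows from Lemma~\ref{lem:step}. For $|j|\le J$, let $R_j^t$ be the value of $\|r_j\|_j^2$ after $t$ updates. For $j=\pm(J+1)$ and all $t$, let $R_j^t$ be the constant $b=8\cdot4^{-J}\omega\varrho^2$. We claim that
\begin{equation}
\label{eq:recurrence}
R_j^{t+1}\le\tfrac13\left(R_{j-1}^t+R_{j+1}^t\right),\qquad|j|\le J.
\end{equation}
If $j>-J$, choose $(z',r')=(z_{j-1},r_{j-1})$ in Lemma~\ref{lem:exchange}. Then $\bar x=x'$, and
\[
X=\frac14\,\frac{\|p'\|^2}{\alpha_{j-1}}+\frac29\,\frac{\|q'\|^2}{\beta_{j-1}}\le\frac14R_{j-1}^t.
\]
If $j=-J$, choose $(z',r')=(z^*,0)$. Then $X=2\alpha_{-J}\|x^0-x^*\|^2\le b/4$, which is the same bound. In the same way, $Y\le\frac14R_{j+1}^t$. Since $\frac97\cdot\frac14<\frac13$, we obtain \eqref{eq:recurrence}.

Next let $(z,r)$ be the initial step, so that $r=\omega(z^0-z)+\xi$. Monotonicity gives $\langle z-z^*,r\rangle\ge0$, and hence
\[
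\|r\|^2\le\langle\omega(z^0-z^*)+\xi,r\rangle\le\left(\omega\varrho+\tfrac16\|r\|\right)\|r\|.
\]
Thus $\|r\|\le\frac65\omega\varrho$, and $R_j^0\le2\cdot4^J\omega\varrho^2$ for $|j|\le J$. By \eqref{eq:recurrence} and induction,
\[
\max_{|j|\le J}R_j^t\le\max\left\{(2/3)^t\cdot2\cdot4^J\omega\varrho^2,\ \tfrac23b\right\}.
\]
As $(2/3)^7<1/16$, it follows that
\begin{equation}
\label{eq:small}
R_j^t\le6\cdot4^{-J}\omega\varrho^2\qquad\text{for }|j|\le J\text{ and }t\ge7J.
\end{equation}
The output therefore satisfies $\|r\|^2=\omega R_0^{8J}\le4^{-J}\varrho^2/(6\Lambda^2)$.

It remains to bound the distance. Consider a step at level $j$ in update $t\ge7J$. By \eqref{eq:step}, $\alpha_j\|x-\bar x\|^2\le\|r-\xi\|_j^2\le\frac{49}{36}R_j^t$, so \eqref{eq:small} gives $\|x-\bar x\|\le3\cdot2^{-(J+j)}\varrho$. The returned $x$ is linked to $x^0$ by the steps at level $j$ in update $8J+j$, for $j=-J,\dots,0$. Summing over these steps gives $\|x-x^0\|\le6\varrho$. Likewise $\|y-y^0\|\le6\varrho$, and so $\|z-z^*\|\le(6\sqrt2+1)\varrho\le10\varrho$.
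\end{proof}

\paragraph{Remark.}
The returned residual is valid for any input $\Lambda>0$, so a coupling bound need not be known in advance. Given a tolerance $\delta$ and a bound $\bar\varrho\ge\varrho$, fix $J\ge\log_2(\sigma_{\max}\bar\varrho/\delta)$ and try $\Lambda=2^i/\sigma_{\max}$ for $i=0,1,\dots$ until $\|r\|\le\delta$. The total cost is within a constant factor of the bound in Theorem~\ref{thm:main}.

\section{Angle-based coupling bounds}
\label{sec:angles}

We first find the least coupling bound of a linear system. In Section~\ref{sec:separable} we reduce separable problems to this case by means of secant matrices.

\subsection{Bounds when $\varphi$ is quadratic}

It will be useful to allow a nonzero trailing block.

\begin{lemma}
\label{lem:quadratic}
Let $\varphi$ and $\psi$ be quadratic with Hessians $A\succeq0$ and $C\succeq0$. Suppose that $\left[\begin{smallmatrix}A&B^T\\B&-C\end{smallmatrix}\right]$ is nonsingular, and partition its inverse as in \eqref{eq:inverse}. Then \eqref{eq:coupling} holds for all pairs of certified points if and only if $\Lambda\ge\|E\|$.
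\end{lemma}

\begin{proof}
We have $\Delta p=A\Delta x+B^T\Delta y$ and $-\Delta q=B\Delta x-C\Delta y$, and every pair $(\Delta p,\Delta q)$ occurs. Solving for $\Delta x$ and $\Delta y$ gives
\begin{align*}
\langle\Delta x,\Delta p\rangle&=\Delta p^TV\Delta p-\Delta p^TE\Delta q,\\
\langle\Delta y,\Delta q\rangle&=\Delta q^TS\Delta q+\Delta p^TE\Delta q.
\end{align*}
By monotonicity the sum is nonnegative, so $V\succeq0$ and $S\succeq0$. This proves \eqref{eq:coupling} for $\Lambda\ge\|E\|$. Conversely, replace $\Delta p$ by $t\Delta p$ in the first inequality of \eqref{eq:coupling}, divide by $t$, and let $t\downarrow0$. We get $\Delta p^TE\Delta q\le\Lambda\|\Delta p\|\,\|\Delta q\|$.
\end{proof}

\begin{theorem}
\label{thm:linear}
For the nonsingular system \eqref{eq:system}, let $\theta$ be the smallest principal angle between $A\ker(B)$ and $\range(B^T)$. Then $\theta>0$ and
\begin{equation}
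\label{eq:angle}
\frac1{\sigma_{\max}\sin\theta}\le\|E\|\le\frac1{\sigma_{\min}\sin\theta}.
\end{equation}
Hence Theorem~\ref{thm:main} applies with $\Lambda=1/(\sigma_{\min}\sin\theta)$. Furthermore, given $\kappa\ge\max\{2,\cond(\sK)\}$, restarting Algorithm~1 reduces the error $\|z-z^*\|$ by a factor $\eps$ in
\[
O\left(\frac{\cond(B)}{\sin\theta}\log\frac\kappa\eps\right)\ \text{ rounds of width }\ O(\log\kappa).
\]
\end{theorem}

\begin{proof}
Because $\sK$ is nonsingular, each $v\in\R^n$ has a unique representation $v=Ax+B^Ty$ with $x\in\ker(B)$, and in it $y=E^Tv$. The two subspaces are therefore complementary, and $B^TE^T$ is the projector onto $\range(B^T)$ along $A\ker(B)$. The norm of a projector is the reciprocal of the sine of the smallest angle between its range and its kernel. Thus $\|B^TE^T\|=1/\sin\theta$, which implies \eqref{eq:angle}.

Since $1/\Lambda\le\|\sK\|$, one run gives
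\[
\|z-z^*\|\le\|\sK^{-1}\|\,\|r\|\le2^{-J}\kappa\|z^0-z^*\|.
\]
With $J=\lceil2\log_2\kappa\rceil$, each run divides the error by at least $\kappa$. Hence $\lceil\log(1/\eps)/\log\kappa\rceil$ runs suffice.
\end{proof}

If $\rank(A)=n-m$, then $A\ker(B)=\range(A)$, and $\theta$ is the angle of Lemma~\ref{lem:bg}. At higher rank, \cite{bg22} uses the span of the $n-m$ dominant eigenvectors of $A$. In the example given there, $A=\diag(1,a,0)$ with $0<a<1$ and $\ker(B)$ is the second coordinate axis. Their angle is then zero, while $\theta=\pi/2$.

If $A$ is positive definite and $0\ne x\in\ker(B)$, the distance from $Ax$ to $\range(B^T)$ is at least $x^TAx/\|x\|\ge\|Ax\|/\sqrt{\cond(A)}$. Thus $1/\sin\theta\le\sqrt{\cond(A)}$. In the direct sum of Section~\ref{sec:general}, $\theta$ is fixed while $\cond(A)\to\infty$.

\subsection{Bounds when $\varphi$ is separable}
\label{sec:separable}

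We call $\varphi$ \emph{separable} if $\varphi(x)=\sum_i\varphi_i(x_i)$ with each $\varphi_i$ closed, proper and convex. Infinite values are allowed, so bounds on the variables are included. Define
\begin{align*}
\chi(B)&=\max\{\|G^{-1}\|:\ G\text{ is a nonsingular }m\times m\text{ submatrix of }B\},\\
\widehat\chi(B)&=\max\{\|G^{-1}\|:\ G\text{ is a nonsingular square submatrix of }B\}.
\end{align*}
The first is the constant of Stewart \cite{stewart} and Todd \cite{todd}. We use the following fact from \cite{bt90}.

\begin{lemma}
\label{lem:bt}
Let $G$ have $m$ rows and full row rank, and let $D$ be diagonal and positive definite. Then $DG^T(GDG^T)^{-1}$ is a convex combination of the inverses of the nonsingular $m\times m$ submatrices of $G$, each padded with zero rows at the positions of the omitted columns.
\end{lemma}

\begin{theorem}
\label{thm:separable}
Let $\varphi$ be separable.
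\begin{enumerate}
\item[(i)] If $\psi$ is affine, then $\chi(B)$ is a coupling bound. No smaller number is a coupling bound for all systems \eqref{eq:system} with diagonal $A$ of rank $n-m$.
\item[(ii)] If $\psi$ is separable, then $\widehat\chi(B)$ is a coupling bound.
\end{enumerate}
\end{theorem}

\begin{proof}
For two certified points we can write
\begin{equation}
\label{eq:secant}
\Delta p=a+B^T\Delta y,\qquad\Delta q=b-B\Delta x,
\end{equation}
where $a$ and $b$ are differences of subgradients. Separability gives $a_i\Delta x_i\ge0$ and $b_i\Delta y_i\ge0$ for each $i$, and in case (i) we have $b=0$. We prove \eqref{eq:coupling} for all vectors with these properties. By continuity we may assume that $a_i\Delta x_i>0$ for all $i$, and in case (ii) that $b_i\Delta y_i>0$ for all $i$.

Put $A=\diag(a_i/\Delta x_i)$. Let $C=0$ in case (i), and $C=\diag(b_i/\Delta y_i)$ in case (ii). Then \eqref{eq:secant} is the linear system of Lemma~\ref{lem:quadratic}, so it is enough to bound the norm of
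\[
E=A^{-1}B^T(BA^{-1}B^T+C)^{-1}.
\]
In case (i), Lemma~\ref{lem:bt} with $G=B$ gives $\|E\|\le\chi(B)$. In case (ii), $E$ consists of the first $n$ rows of $DG^T(GDG^T)^{-1}$ for $G=[B\ \,I]$ and $D=\diag(A^{-1},C)$. The first $n$ rows of each padded inverse in Lemma~\ref{lem:bt} are either zero or a zero-padded inverse of a square submatrix of $B$. Hence $\|E\|\le\widehat\chi(B)$.

Finally, let $G$ be a submatrix that attains $\chi(B)$. Let $A$ be diagonal, with zeros at the column indices of $G$ and ones elsewhere. Then $\sK$ is nonsingular and $E$ is the padded inverse of $G$, so $\|E\|=\chi(B)$.
\end{proof}

When $BB^T=I$, part (i) and \eqref{eq:angle} show that $\chi(B)$ is the largest value of $1/\sin\theta_{\min}$ over the diagonal leading blocks covered by Lemma~\ref{lem:bg}. These singular linear systems thus have the strongest coupling of all separable convex programs with matrix $B$. Theorem~\ref{thm:separable} is in the spirit of the proximity theorems of \cite{cgst,hs90}, whose constants also depend only on the constraint matrix.

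\begin{corollary}
\label{cor:separable}
Let $\varphi$ be separable, and suppose that $\min\{\varphi(x):Bx=g\}$ has a primal-dual solution $z^*=(x^*,y^*)$. Put $\delta=\eps\|z^*\|/\chi(B)$. Started at zero, Algorithm~1 finds $x$, $y$ and $p\in\partial\varphi(x)+B^Ty$ with
\[
\|p\|^2+\|Bx-g\|^2\le\delta^2,\qquad|\varphi(x)-\varphi(x^*)|\le11\|z^*\|\delta
\]
in $O(\sigma_{\max}\chi(B)\log(1/\eps))$ rounds of width $O(\log(1/\eps))$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main} with $\Lambda=\chi(B)\ge1/\sigma_{\max}$ and $J=\lceil\log_2(1/\eps)\rceil$. With $q=g-Bx$, the subgradient inequalities at $x^*$ and at $x$ read
\[
\langle y^*,q\rangle\le\varphi(x)-\varphi(x^*)\le\langle z-z^*,r\rangle+\langle y^*,q\rangle.
\]
The bound on the objective now follows from $\|z-z^*\|\le10\|z^*\|$.
\end{proof}

For the linear program $\min\{c^Tx:Bx=g,\ x\ge0\}$, take $\varphi(x)=c^Tx$ on the nonnegative orthant and $+\infty$ elsewhere. The output satisfies
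\[
x\ge0,\qquad s=c-p+B^Ty\ge0,\qquad x^Ts=0,\qquad Bx=g-q.
\]
It is therefore an exact solution for the data $c-p$ and $g-q$, and $\delta$ bounds the backward error. Degenerate problems and problems with many solutions are covered.

If $B$ is totally unimodular, Cramer's rule gives $\chi(B)\le m$. As a further example, consider flows on a connected graph with $m+1$ nodes and $n$ arcs. Delete one row of the incidence matrix and divide each other row by the square root of the degree of its node. Then $\sigma_{\max}\le\sqrt2$, and a Frobenius norm estimate gives $\chi(B)\le\sqrt{2mn}$. Corollary~\ref{cor:separable} then requires $O(\sqrt{mn}\log(1/\eps))$ rounds, for any capacities and convex arc costs that admit a primal-dual solution.

\section{Sharpness of the bounds}
\label{sec:sharp}

We now show that neither the angle nor the growing width can be avoided. Consider \eqref{eq:system} with $BB^T=I$, $g=0$ and $z^0=0$. A \emph{linear-span method} maintains a subspace $\sV\subseteq\R^n$, initially spanned by $f$ and $B^TBf$. A \emph{query} applies $A$, or $(A+\tau I)^{-1}$ for some $\tau>0$, to a vector of $\sV$. The result $u$ and the vector $B^TBu$ are then added to $\sV$. A round consists of any finite number of simultaneous queries, and the output is any $(x,y)$ with $x\in\sV$.

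All choices may depend on complete knowledge of the data. The model contains Algorithm~1, primal-dual methods with adaptive scalar step sizes, and MINRES with preconditioners $\diag(A+\tau I,\tau'I)$. We will need a discrete version of the Bernstein--Walsh estimate for rational functions \cite{walsh}.

\begin{lemma}
\label{lem:rational}
Let $\ell,L>0$ and $K\ge1$. There is a finitely supported probability measure $\nu$ on $[\ell,\ell+L]$ with the following property. Let
\[
\rho(w)=\frac{\pi(w)}{\prod_{k=1}^K(1+w/a_k)},\qquad
t_k=\left(\frac\ell{\ell+L}\Bigl(1+\frac L{\ell+a_k}\Bigr)\right)^{1/2},
\]
where $\pi$ is a real polynomial of degree at most $K$ and $a_k\in[\frac12,\infty]$. If $\rho(0)=1$ and all $t_k\le\frac12$, then
\[
\|\rho\|_{L^2(\nu)}\ge\tfrac12\cdot9^{-(t_1+\dots+t_K)}.
\]
\end{lemma}

\begin{proof}
The function $\zeta(w)=\sqrt{(\ell-w)/(\ell+L-w)}$ maps the complement of the interval in the Riemann sphere conformally onto the right half-plane, and $t_k=\zeta(0)/\zeta(-a_k)$. The function
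\[
\rho(w)\prod_{k=1}^K\frac{\zeta(-a_k)-\zeta(w)}{\zeta(-a_k)+\zeta(w)}
\]
is bounded and analytic off the interval, and its boundary values have modulus $|\rho|$. Let $\nu_0$ be the harmonic measure of this domain at $0$. Subharmonicity gives
\[
\|\rho\|_{L^2(\nu_0)}\ge\prod_k\frac{1-t_k}{1+t_k}\ge9^{-\sum_kt_k}.
\]
The last step uses the convexity of $\ln\frac{1+t}{1-t}$ on $[0,\frac12]$.

Now consider all functions of the form $\pi(w)/\prod_k(1+w/a_k)$ that have unit norm in $L^2(\nu_0)$. They form a compact subset of $C[\ell,\ell+L]$, because $1/a_k\in[0,2]$ and the normalization bounds the coefficients of $\pi$. Their squares are thus equicontinuous. For a sufficiently fine discretization $\nu$ of $\nu_0$, all of them have norm at least $\frac12$ in $L^2(\nu)$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Let $\Lambda\ge8$ and $0<\eps\le\Lambda^{-8}$. For each of the following bounds there is a system \eqref{eq:system}, with diagonal $A$, $BB^T=I$, $g=0$ and $\chi(B)\le\Lambda$, on which every linear-span method that attains $\|r\|\le\eps\|z^*\|/\Lambda$ uses
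\begin{enumerate}
\item[(i)] at least $\frac18\Lambda\ln(1/\eps)-1$ rounds, even though $\rank(A)=n-m$;
\item[(ii)] at least $\dfrac{\Lambda\ln^2(1/\eps)}{1280\ln\Lambda}-1$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N$ be the largest integer strictly below the bound in question; we may assume that $N\ge0$. Both systems are direct sums of blocks
\[
A=\gamma\begin{bmatrix}*&v\\v&w\end{bmatrix},\qquad B=\begin{bmatrix}1&0\end{bmatrix},\qquad f=\begin{bmatrix}0\\f_2\end{bmatrix},
\]
normalized so that the whole vector $f$ has norm one. In each block, a rotation through an angle $\phi\in(0,\pi/4]$ will diagonalize $A$ and turn $B$ into $[\,\cos\phi\ \ \pm\sin\phi\,]$. Such rotations do not affect linear-span methods. The rotated system has $\chi(B)\le\Lambda$ provided that $\sin\phi\ge1/\Lambda$ in every block.

In the unrotated coordinates, the solution of a block is $x^*=(0,f_2/(\gamma w))$, $y^*=-vf_2/w$. For an output $(x,y)$, put $\rho=1-\gamma wx_2/f_2$. Then
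\begin{equation}
\label{eq:rho}
f_2\,\rho=-p_2-\gamma vq.
\end{equation}

(i) Take $\gamma=1$ and
\[
A=\begin{bmatrix}1-w&v\\v&w\end{bmatrix},\qquad v=\sqrt{w(1-w)}.
\]
Here $w$ and $f_2^2$ run through the nodes and weights of the measure in Lemma~\ref{lem:rational}, for the interval $[\Lambda^{-2},\frac12]$ and $K=N+1$. Each block is a rank-one orthogonal projector, and $\sin^2\phi=w\ge\Lambda^{-2}$.

Every $(A+\tau I)^{-1}$ is a linear combination of $I$ and $A$. By induction, after $N$ rounds each vector of $\sV$ has blocks $f_2(v\pi_1(w),\pi_2(w))$, for polynomials with $\deg\pi_1\le N-1$ and $\deg\pi_2\le N$. Thus $\rho$ is a polynomial of degree at most $N+1$ with $\rho(0)=1$, and Lemma~\ref{lem:rational} applies with $t_k=\sqrt2/\Lambda$. By \eqref{eq:rho}, $\|r\|\ge\|\rho\|_{L^2(\nu)}/\sqrt2$. Also $\|z^*\|\le\sqrt2\Lambda^2$. Therefore
\[
\frac{\Lambda\|r\|}{\|z^*\|}\ge\frac1{4\Lambda}e^{-4(N+1)/\Lambda}>\frac{\sqrt\eps}{4\Lambda}\ge\eps.
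\]

(ii) Put
\[
\lambda=\frac\Lambda2,\qquad s=1-\lambda^{-2},\qquad\ell=2\lambda^{-2},\qquad d=\left\lfloor\frac{\ln(1/\eps)}{8\ln\lambda}\right\rfloor\ge1.
\]
Let $\nu$ be the measure of Lemma~\ref{lem:rational} for $L=d^2$ and $K=N+1$. For each node $w$ and each scale $\gamma_i=\lambda^{2i}$, $i=1,\dots,d$, include the block
\[
A=\gamma_i\begin{bmatrix}w+2s&v\\v&w\end{bmatrix},\qquad v=\sqrt{(w+s)^2-1},\qquad f_2^2=\frac{\nu(\{w\})}d.
\]
Its determinant is $\gamma_i^2(1-s^2)>0$, so it is positive definite. Its rotation angle satisfies
\[
2\sin\phi\ge\sin2\phi=\frac v{\sqrt{v^2+s^2}}\ge\sqrt{1-(1+\lambda^{-2})^{-2}}\ge\frac1\lambda,
\]
as required. A direct calculation gives
\[
\det(A+\tau I)=2\gamma_i\tau\,(w+a),\qquad a=s+\frac\tau{2\gamma_i}+\frac{\gamma_i(1-s^2)}{2\tau}.
\]
The diagonal entries of $A$ are affine in $w$, and $v^2$ is quadratic. By induction, after $N$ queries each vector of $\sV$ has, at scale $i$, blocks of the form
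\[
\frac{f_2\,(v\pi_1(w),\pi_2(w))}{\prod(w+a)},\qquad\deg\pi_1\le N-1,\quad\deg\pi_2\le N,
\]
with one factor in the denominator for each shifted solve. At each scale, $\rho$ is therefore a function $\rho_i$ of the kind in Lemma~\ref{lem:rational}, with the remaining $a_k$ equal to $\infty$.

We next show that a single shift is effective at only a few scales. Since $1-s^2\ge\lambda^{-2}$,
\[
\ell+a\ge1+\frac\tau{2\lambda^{2i}}+\frac{\lambda^{2i-2}}{2\tau}.
\]
The corresponding number $t$ in Lemma~\ref{lem:rational} satisfies
\[
t\le\frac{\sqrt2}\lambda\left(\frac1{d^2}+\frac1{\ell+a}\right)^{1/2}\le\frac12.
\]
Choose the integer $i_0$ with $\lambda^{2i_0-2}\le\tau<\lambda^{2i_0}$. Then $(\ell+a)^{-1/2}$ is at most $1$ for $i=i_0$, and at most $\sqrt2\,\lambda^{1-|i-i_0|}$ otherwise. As $\lambda\ge4$, these bounds sum to less than $5$. The sum of $t$ over the $d$ scales is thus at most $6\sqrt2/\lambda<9/\lambda$, and the same is true when $a=\infty$. Lemma~\ref{lem:rational} and Jensen's inequality now give
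\[
\left(\frac1d\sum_{i=1}^d\|\rho_i\|_{L^2(\nu)}^2\right)^{1/2}\ge\frac12e^{-20(N+1)/(d\lambda)}.
\]

In every block, $1+\gamma_iv\le\lambda^{2d}(d^2+3)\le\lambda^{3d}$. Moreover, $\|x^*\|\le\frac12$, and $\|y^*\|\le\|E\|\le\Lambda$ by Lemma~\ref{lem:quadratic} and Theorem~\ref{thm:separable}. Hence $\|z^*\|\le\frac32\Lambda$, and \eqref{eq:rho} yields
\[
\frac{\Lambda\|r\|}{\|z^*\|}\ge\lambda^{-4d}e^{-20(N+1)/(d\lambda)}.
\]
The choice of $d$ gives $\lambda^{-4d}\ge\sqrt\eps$ and $d\ge\ln(1/\eps)/(16\ln\Lambda)$. The latter implies $N+1<d\lambda\ln(1/\eps)/40$, so the right-hand side exceeds $\eps$.
\end{proof}

The systems just constructed have $1/\sin\theta\le\Lambda$, so the lower bounds apply both to the angle and to $\chi(B)$. Part (ii) also explains the width. For fixed $\Lambda$, a linear-span method that always finishes in $O(\log(1/\eps))$ rounds needs width of order $\log(1/\eps)$ in the worst case. In particular, no such method of bounded width converges linearly with constants that depend on $\Lambda$ alone.

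\section{Conclusions}
\label{sec:conclusions}

Running a geometric family of augmentations at once removes the diagonal blocks of $\sK^{-1}$ from the convergence rate per round. What remains is the off-diagonal block, whose norm is determined, up to the conditioning of $B$, by one principal angle. The argument uses only the inequalities \eqref{eq:coupling}. It therefore extends to every separable convex program with a primal-dual solution, at a rate that depends only on the constraint matrix.

Several questions remain. Our upper and lower bounds on the total number of proximal evaluations differ by a factor $\log\Lambda$, and the lower bounds cover only linear-span methods. The constant $\chi(B)$ can be exponentially large, so the method is not a polynomial-time algorithm for general linear programs. However, the proof needs \eqref{eq:coupling} only for the pairs of points that it compares, and these may satisfy a much smaller bound. Finally, we have neither optimized the numerical constants nor tested the method computationally.

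\end{document}
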